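# Free Deterministic Equivalents for the MIMO Multiple Access Channel with Finite Constellations and Nonlinear Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A deterministic equivalent is derived for the ergodic mutual information of a multi-input multi-output (MIMO) multiple access channel (MAC) whose inputs need not be Gaussian and whose receiver need not be linear. The users send independent bounded or Gaussian symbols through linear precoders. Each receive antenna applies an arbitrary memoryless map, such as a one-bit quantizer, to its noisy signal. The channel is the sum of a line-of-sight matrix, a circularly symmetric Gaussian matrix known to the receiver, and an independent one that is unknown. No product or block structure is imposed on the covariances. We show that this channel can be replaced by a channel without fading, whose parameters solve two matrix equations. If the line-of-sight matrix and the one-sided correlation matrices have bounded norms, the error is at most $Cn(v\log n)^{1/39}$. Here $n$ is the total number of antennas, and $v^2$ bounds the norms of the channel covariances and their partial transposes. For jointly correlated Rician fading, $v^2$ is the largest coupling coefficient, so sparse couplings are covered. The special case of a linear receiver confirms earlier replica predictions to leading order.

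## I. Introduction

In massive MIMO uplinks, cost and fronthaul limits favor coarse quantization at the antennas of the base station (BS). The user equipments (UEs) transmit finite constellations, and the BS holds only an estimate of the channel. The channel is correlated, may contain line-of-sight (LOS) components, and is often sparse in the beam domain. A sum-rate analysis should account for these features together.

In [1], Lu, Gao and Xiao considered a MAC with distributed antenna sets (ASs), in which every link has jointly correlated Rician fading [2]. Building on the free deterministic equivalents of [3], they approximated the ergodic mutual information by a formula that involves only the LOS matrix and two correlation maps. Bandeira, Boedihardjo and van Handel [4] later showed that free probability describes the spectrum of any Gaussian matrix whose covariance has small norm. These results are spectral. They give the mutual information for Gaussian inputs and a linear receiver, where it is a log-determinant.

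Outside that setting, there are three main approaches: the replica method, interpolation, and Hamilton–Jacobi equations. The replica method [5] has produced formulas for linear receivers and finite constellations under Kronecker fading [6], jointly correlated Rayleigh fading [7], and jointly correlated Rician fading [8]. These derivations are not rigorous.

For matrices with independent and identically distributed (i.i.d.) entries, the replica formula was proved in [9], [10]. Using adaptive interpolation [11], Barbier *et al.* [12] proved it for general memoryless outputs, when the entries are independent and centered with equal variances. This is the closest earlier result that we know. For linear outputs, certain matrix products [13] and rotationally invariant matrices at high temperature [14] have also been treated. The Hamilton–Jacobi approach [15], [16] and the interpolation of [17] allow matrix order parameters of fixed size.

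The channel of [1] presents two further difficulties. Its order parameters are noncommuting matrices that grow with the system. In addition, an LOS component destroys the joint concavity on which the usual lower bound relies.

In this paper, we overcome both difficulties for a general Gaussian covariance. Theorem 2 shows that, under the norm bounds of Section II, the two correlation maps of [1] also govern the mutual information with non-Gaussian symbols, arbitrary memoryless front ends and Gaussian estimation errors. The error per antenna vanishes whenever $v\log n\to0$.

The proof has two new steps. First, a random matrix perturbation and Bessel's inequality turn one scalar variance bound into concentration of the whole matrix order parameter. Second, monotonicity shows that the error covariance is almost constant along a typical characteristic curve, which replaces joint concavity.

The interpolating channel, with its known and unknown Gaussian parts, is the matrix form of the one in [12]. The Hamilton–Jacobi viewpoint comes from [15], and order-preserving matrix paths come from [17]. The use of weak side information to control posterior correlations is standard; see [18].

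Section II describes the model, Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in Appendices A to E.

*Notations:* We write $(\cdot)^*$, $(\cdot)^T$ and $(\cdot)^H$ for the conjugate, the transpose and the conjugate transpose. The Euclidean norm is $|\cdot|$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The covariance matrix of $u-\mathbb E\{u|\mathcal Y\}$ is $\mathrm{mmse}(u|\mathcal Y)$. Logarithms are natural.

## II. Preliminaries and Problem Formulation

### A. Mutual Information and Error Covariance

Let $x$ be a random vector with finite moments of all orders, and let $z'\sim\mathcal{CN}(0,I)$ be independent of it. The function
$$\iota(B)=I(x;B^{1/2}x+z')$$
is concave and continuously differentiable on $B\succeq0$, with gradient $\mathrm{mmse}(x|B^{1/2}x+z')$ [19], [20]. We also apply this fact to posterior distributions.

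### B. General Channel Model of MIMO MAC

Let $x\in\mathbb C^M$ stack the symbols of all UEs, let the BS have $N$ antennas in total, and put $n=N+M$. The antenna signals are
$$r=Hx+z,\qquad z\sim\mathcal{CN}(0,I_N).$$
The precoders and the signal-to-noise ratio are absorbed into $H$. Antenna $a$ produces an output $y_a$ from $r_a$ through an arbitrary Markov kernel, independently of the other antennas. We call these kernels the *front ends*. The linear receiver is the case $y=r$.

The channel is
$$H=\overline H+\widetilde H+\widetilde H_e .$$
The matrix $\overline H$ is deterministic. The matrices $\widetilde H$ and $\widetilde H_e$ are independent and have jointly circularly symmetric Gaussian entries. The BS knows $\widetilde H$ but not the estimation error $\widetilde H_e$, which may be zero. As in [1], define
$$\tilde\eta(S)=\mathbb E\{\widetilde HS\widetilde H^H\},\qquad \eta(T)=\mathbb E\{\widetilde H^HT\widetilde H\}.$$
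Define $\tilde\eta_e$ in the same way from $\widetilde H_e$, and put $A_e=\tilde\eta_e(I)$.

The covariance of $\widetilde H$ and its partial transpose are the following operators on $N\times M$ matrices with the Frobenius norm:
$$\mathcal C(Y)=\mathbb E\{\widetilde H\,\mathrm{tr}(\widetilde H^HY)\},\qquad \mathcal C'(Y)=\mathbb E\{\widetilde HY^T\widetilde H^*\}.$$
Let $\mathcal C_e$ be the covariance of $\widetilde H_e$.

**Assumption 1.** The symbols $x_j$ are independent, with zero mean and unit variance. Each is either bounded in modulus by $\kappa$ or Gaussian (not necessarily circularly symmetric).

**Assumption 2.** The numbers $\|\overline H\|^2$, $\|\tilde\eta(I)\|$, $\|\eta(I)\|$ and $\|A_e\|$ are at most $\rho$, where $\rho\ge1$.

**Assumption 3.** The norms $\|\mathcal C\|$, $\|\mathcal C'\|$ and $\|\mathcal C_e\|$ are at most $v^2$, where $v>0$.

Throughout, $C$ denotes constants that depend only on $\kappa$ and $\rho$.

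In the model of [1], the blocks of $\widetilde H$ are $U_{lk}(M_{lk}\odot W_{lk})V_{lk}^H$. The matrices $U_{lk}$ and $V_{lk}$ are unitary, and the $W_{lk}$ are independent standard Gaussian matrices. Let $u_i$ and $v_j$ be columns of $U_{lk}$ and $V_{lk}$. The matrices $u_iv_j^H$, placed in their blocks, form an orthonormal eigenbasis of $\mathcal C$. The matrices $u_iv_j^T$ do the same for $\mathcal C'$. Hence
$$\|\mathcal C\|=\|\mathcal C'\|=\max_{l,k,i,j}[M_{lk}]_{ij}^2 .$$
The assumptions of [1] give $\rho=O(1)$ and $v=O(n^{-1/2})$. Our error bound is already $o(n)$ when $\rho=O(1)$ and $v=o(1/\log n)$, for any numbers of UEs and ASs.

### C. Problem Formulation

We seek a deterministic approximation of the ergodic sum rate for the given input distributions,
$$\mathcal I=I(x;y\,|\,\widetilde H).$$
Some high-dimensional quantity must remain in the answer, since $\widetilde H=\widetilde H_e=0$ gives an arbitrary deterministic channel. The goal is to remove the fading.

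## III. Main Results

### A. Equivalent Channel

Fix $M\times M$ matrices $0\preceq S\preceq I$ and $B\succeq0$. Take independent vectors
$$\xi\sim\mathcal{CN}(0,\tilde\eta(I-S)),\quad w\sim\mathcal{CN}(0,\tilde\eta(S)),\quad w_e\sim\mathcal{CN}(0,A_e).$$
The *equivalent channel* is
$$r^\circ=\overline Hx+\xi+w+w_e+z,\qquad y'=B^{1/2}x+z'.$$
The front ends turn $r^\circ$ into $y^\circ$, and the receiver observes $\mathcal Y=(\xi,y^\circ,y')$. The vectors $\xi$ and $w$ stand for the parts of $\widetilde Hx$ that the BS can and cannot reconstruct. The observation $y'$ stands for what the fading paths reveal about $x$.

Define
$$\mathcal J(S,B)=I(x,w;y^\circ,y'\,|\,\xi),$$
$$\hat S=\mathrm{mmse}(x|\mathcal Y),\qquad \hat T=I-\mathrm{mmse}(z|\mathcal Y).\tag{1}$$
The deterministic equivalent is
$$\mathcal I^\circ=\inf_{0\preceq S\preceq I}\Psi(S),\qquad \Psi(S)=\sup_{B\succeq0}\{\mathcal J(S,B)-\mathrm{tr}(BS)\}.\tag{2}$$

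**Theorem 1.** Under Assumption 1, the equations
$$S=\hat S(S,\eta(T)),\qquad T=\hat T(S,\eta(T))\tag{3}$$
have a solution with $0\preceq S\preceq I$ and $0\preceq T\preceq I$. Moreover, $\mathcal I^\circ$ is the minimum, over all such solutions, of
$$\mathcal J(S,\eta(T))-\mathrm{tr}(T\tilde\eta(S)).\tag{4}$$

*Proof:* See Appendix C.

### B. Deterministic Equivalent of $\mathcal I$

We connect the two channels by a family of intermediate ones. For $t\in[0,1]$ and $V,A,B\succeq0$, let
$$\mu=H_tx+\xi+w,\qquad H_t=\overline H+\sqrt t\,\widetilde H,$$
where now $\xi\sim\mathcal{CN}(0,V)$ and $w\sim\mathcal{CN}(0,A)$. The front ends turn $\mu+z$ into $y$. The receiver observes $\mathcal Y=(\widetilde H,\xi,y,y')$, and $\hat S,\hat T$ are again given by (1). Put
$$J(t,V,A,B)=I(x,w;y,y'\,|\,\widetilde H,\xi).$$

In the equivalent channel, $J_e=I(w_e;y^\circ|x,\xi,w)$ does not depend on $S$ or $B$. The chain rule gives
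$$\mathcal J(S,B)=J(0,\tilde\eta(I-S),A_e+\tilde\eta(S),B)-J_e.\tag{5}$$

Let $\varepsilon=(v\log n)^{1/39}$ and $V_t=(1-t)\tilde\eta(I)+3\varepsilon I$. For $0\preceq A\preceq V_t$ and $B\succeq0$, define
$$f(t,A,B)=J(t,V_t-A,A_e+A,B)-J_e,$$
and regard $\hat S,\hat T$ as functions of $(t,A,B)$.

In the next two lemmas, Assumptions 1–3 hold and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is a small constant depending only on $\kappa$ and $\rho$.

**Lemma 1.**

1. We have $\nabla_Af=\hat T$ and $\nabla_Bf=\hat S$, and both lie between $0$ and $I$. The function $f$ is concave in $B$.
2. Decreasing $A$ or increasing $B$ decreases $\hat S$ and increases $\hat T$, all in the semidefinite order.
3. We have $|f(1,A,B)-\mathcal I|\le Cn\varepsilon$ whenever $A,B\preceq3\varepsilon I$. For all $0\preceq S\preceq I$ and $B\succeq 0$, we have $|f(0,\tilde\eta(S),B)-\mathcal J(S,B)|\le Cn\varepsilon$.

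*Proof:* See Appendix B.

The function $f$ almost solves a Hamilton–Jacobi equation. Its residual is
$$R(t,A,B)=\partial_tf-\mathrm{tr}(\hat T\tilde\eta(\hat S)).$$
Fix $t$. We call a continuous family $(A(\theta),B(\theta))$, $0\le\theta\le\omega$, in the domain of $f$ *monotone* if $B(\theta)\preceq(\rho+1)I$ and, for $\theta'>\theta$,
$$A(\theta')\preceq A(\theta)-(\theta'-\theta)I,\qquad B(\theta')\succeq B(\theta)+(\theta'-\theta)I.$$

**Lemma 2.** Every monotone family with $\omega\ge\varepsilon^3$ satisfies
$$\frac1\omega\int_0^\omega|R(t,A(\theta),B(\theta))|\,d\theta\le Cn\varepsilon^3.$$

*Proof:* See Appendix D.

These lemmas lead to the main theorem.

**Theorem 2.** Under Assumptions 1–3, for all $N$ and $M$ and all front ends,
$$|\mathcal I-\mathcal I^\circ|\le C\,n\,(v\log n)^{1/39},$$
where $C$ depends only on $\kappa$ and $\rho$.

*Proof:* See Appendix E.

**Remark 1.** The solution of (3) need not be unique, and Theorem 2 remains valid at phase transitions. We have not optimized the exponent. For Gaussian symbols and a linear receiver, spectral methods give much better rates.

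### C. Choice of Precoders and Constellations

**Corollary 1.** Let Assumptions 1–3 hold.

1. Let $\mathcal P$ be a set of $M\times M$ precoders of norm at most $p_0$. Suppose that $P\in\mathcal P$ maximizes $\mathcal I^\circ$ for the channel $HP$. Then its sum rate is within $C'n\varepsilon$ of the best sum rate over $\mathcal P$, where $C'$ depends only on $\kappa$, $\rho$ and $p_0$.
2. If $\overline H=0$, then $\mathcal I$ exceeds the sum rate of circularly symmetric Gaussian symbols by at most $Cn\varepsilon$, whatever the front ends.

*Proof:* We may take $p_0\ge1$. The operators of $\widetilde HP$ are $Y\mapsto\mathcal C(YP^H)P$ and $Y\mapsto\mathcal C'(YP^T)P^*$. Thus $HP$ satisfies the assumptions with $\rho p_0^2$ and $vp_0$, and Theorem 2 holds uniformly on $\mathcal P$.

If $\overline H=0$, then $\mathcal J(S,B)=I(w;y^\circ|\xi)+\iota(B)$. The first term does not depend on the symbols. The second is at most $\log\det(I+B)$, with equality for circularly symmetric Gaussian symbols. Apply (2) and Theorem 2. ∎

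## IV. Examples

### A. Linear Receivers

Let $y=r$ and $\widetilde H_e=0$. Put
$$\tilde\Phi=I+\tilde\eta(S),\qquad \Xi=\eta(T)+\overline H^H\tilde\Phi^{-1}\overline H.$$
Subtracting $\xi$ and whitening $w+z$ turns (3) into
$$S=\nabla\iota(\Xi),\qquad T=\tilde\Phi^{-1}-\tilde\Phi^{-1}\overline HS\overline H^H\tilde\Phi^{-1}.$$
The value (4) becomes
$$\iota(\Xi)+\log\det\tilde\Phi-\mathrm{tr}(T\tilde\eta(S)).$$
These are the replica expressions of [7, Prop. 1] and [8, Prop. 1]. Under our assumptions they are correct up to $Cn\varepsilon$, provided that the solution of smallest value is selected.

For circularly symmetric Gaussian symbols, $\iota(\Xi)=\log\det(I+\Xi)$. We then obtain the formulas of [1, Thms. 2 and 3].

### B. One-Bit Receivers

Let $\overline H=0$, let $\widetilde H$ have independent entries of variances $G_{aj}$, and let $A_e=\mathrm{diag}(e_a)$. Each front end keeps only the signs of the real and imaginary parts. The equivalent channel with $B=\eta(T)$ splits into $n$ scalar channels, so the solutions of (3) are diagonal. Put
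$$p_a=\sum_jG_{aj},\quad \alpha_a=\sum_jG_{aj}S_j,\quad \beta_j=\sum_aG_{aj}T_a,\quad \gamma_a=\frac{p_a-\alpha_a}{1+e_a+\alpha_a}.$$
Let $g$ be a standard real Gaussian variable with tail function $Q$. Let $\iota_j$ be the function $\iota$ of the symbol $x_j$. Then (3) reads
$$S_j=\iota_j'(\beta_j),\qquad T_a=\frac1{1+e_a+\alpha_a}\,\mathbb E\frac{Q'(\sqrt{\gamma_a}g)^2}{Q(\sqrt{\gamma_a}g)\,Q(-\sqrt{\gamma_a}g)}.$$
Let $\psi(\gamma)$ be the expected binary entropy of $Q(\sqrt\gamma g)$. The value (4) is
$$\sum_j\big(\iota_j(\beta_j)-\beta_jS_j\big)+2\sum_a\Big(\psi(\gamma_a)-\psi\Big(\frac{p_a}{1+e_a}\Big)\Big).$$

### C. Necessity of the Partial Transpose

The spectral results of [4] need no bound on $\mathcal C'$, but Theorem 2 does. Take $N=M$, real Gaussian symbols, a linear receiver, $\widetilde H_e=0$ and $H=\sqrt\gamma(I+X)$. We compare $X=X_1$, which has i.i.d. $\mathcal{CN}(0,1/N)$ entries, with $X=(X_1+X_1^T)/\sqrt2$.

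In both cases $\|\mathcal C\|\le2\gamma/N$. The two maps $\tilde\eta(S)$ differ by $\gamma S^T/N$, so the two values of $\mathcal I^\circ$ differ by $O(1)$. On the other hand,
$$\mathcal I=\tfrac12\mathbb E\log\det(I+2\,\mathrm{Re}\,H^HH)=\mathbb E\big\{\|H\|_F^2-\tfrac12\|H^HH\|_F^2-\tfrac12\|HH^T\|_F^2\big\}+O(\gamma^3N),$$
where the real part is taken entrywise. The first two terms agree in the two cases up to $O(1)$. However, $\mathbb E\|HH^T\|_F^2$ equals $4\gamma^2N+O(1)$ in the first case and $6\gamma^2N+O(1)$ in the second. For a small fixed $\gamma$, the mutual informations therefore differ by order $N$.

## V. Conclusion

We have extended the free deterministic equivalent of [1] to independent bounded or Gaussian symbols, memoryless nonlinear receivers and Gaussian estimation errors. Under Assumptions 1–3, the error per antenna is at most $C(v\log n)^{1/39}$, and the condition on the partial transpose cannot be removed. The optimal rate, uniformity in the signal-to-noise ratio, and the capacity over unrestricted input distributions are not settled here.

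## Appendix A: Prerequisites

We use the following standard facts.

- **(P1)** The variance of a function of independent variables is at most the sum of its expected conditional variances in the individual variables. The variance of a smooth function of a standard Gaussian vector is at most the expected squared norm of its gradient [21, Ch. 3].
- **(P2)** If centered variables $\phi_j$ have a covariance matrix of norm at most $\gamma$, then $\sum_j|\mathbb E\{F\phi_j\}|^2\le\gamma\,\mathrm{Var}\,F$. This is Bessel's inequality.
- **(P3)** Let $Y$ be a centered Gaussian $d_1\times d_2$ matrix with $\|\mathbb EYY^H\|\le\sigma^2$ and $\|\mathbb EY^HY\|\le\sigma^2$. Then $\mathbb P(\|Y\|\ge u)\le(d_1+d_2)e^{-u^2/(2\sigma^2)}$ [22, Thm. 4.1.1].

Diagonalizing $\mathcal C$ gives $\widetilde H=\sum_ig_iE_i$, with i.i.d. $g_i\sim\mathcal{CN}(0,1)$ and Frobenius-orthogonal matrices $E_i$. They satisfy
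$$\|E_i\|_F\le v,\qquad \sum_i\|E_i\|_F^2\le\rho N.$$
The maps $\eta$ and $\tilde\eta$ are positive and adjoint to each other. Hence $\|\tilde\eta(Y)\|_1\le\rho\|Y\|_1$ for Hermitian $Y$.

**Lemma 3.** Under Assumptions 1–3 with $v\le1$,
$$\mathbb E\|\tilde\eta(xx^H-I)\|_F^2\le Cnv^2,\qquad \mathbb E\|\eta(zz^H-I)\|^2\le Cv^2\log^2n.$$
The first bound also holds for $\tilde\eta_e$.

*Proof:* Independence and bounded fourth moments give $\mathrm{Var}(x^HYx)\le C\|Y\|_F^2$ for every matrix $Y$. Summing over the entries of $\tilde\eta(xx^H)$ bounds the first expectation by
$$C\sum_{a,b,c,d}|\mathbb E\widetilde H_{ac}\widetilde H_{bd}^*|^2=C\sum_i\|E_i\|_F^4\le Cnv^2.$$

For the second bound we apply (P3) twice, as in the iterated Khintchine inequality of [23]. Let $\tilde z$ be an independent copy of $z$. The matrix $zz^H-\tilde z\tilde z^H$ has the law of $z\tilde z^H+\tilde zz^H$. By Jensen's inequality, it suffices to bound $Y=\eta(z\tilde z^H)$.

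Given $z$, this matrix is Gaussian, and
$$\mathbb E\{YY^H|z\}\preceq v^2Y_1Y_1^H,\qquad \mathbb E\{Y^HY|z\}=Y_2^HY_2.$$
Here $Y_1$ has columns $E_i^Hz$, and $Y_2$ is the linear map $q\mapsto\mathcal C'(zq^T)$. Both are Gaussian, with
$$\mathbb EY_1Y_1^H=\eta(I),\quad \mathbb EY_1^HY_1\preceq v^2I,\quad \mathbb EY_2Y_2^H=\mathcal C'\mathcal C'^H,\quad \mathbb EY_2^HY_2\preceq v^2\eta(I).$$
All dimensions are at most $n^2$. Therefore
$$\mathbb E\|Y\|^2\le C\log n\;\mathbb E\{v^2\|Y_1\|^2+\|Y_2\|^2\}\le Cv^2\log^2n.\qquad∎$$

## Appendix B: Proof of Lemma 1

We write $\langle\cdot\rangle=\mathbb E\{\cdot|\mathcal Y\}$, $m=\langle x\rangle$ and $s=\langle z\rangle$. Then $\hat S=I-\mathbb E\,mm^H$ and $\hat T=\mathbb E\,ss^H$.

### A. Densities

Let $\nu_a$ be the law of $y_a$ when $\mu_a=0$, and let $\mathbb E_0$ refer to that case. For general $\mu_a$, the output has the positive density
$$\ell_a=\mathbb E_0\{\exp(2\,\mathrm{Re}\,\mu_a^*z_a-|\mu_a|^2)\,|\,y_a\}$$
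with respect to $\nu_a$. The Wirtinger derivatives of $\ell=\prod_a\ell_a$ in $\mu$ are
$$\bar\partial_a\ell=\ell\,\mathbb E\{z_a|y,\mu\},\qquad \partial_a\bar\partial_b\ell=\ell\,\mathbb E\{z_a^*z_b-\delta_{ab}|y,\mu\}.\tag{6}$$

Let $p$ be the density of $(y,y')$ given $(\widetilde H,\xi)$, with respect to $\prod_a\nu_a$ and Lebesgue measure. With $F=-\log p$,
$$J=\mathbb EF+\sum_a\mathbb E\log\ell_a-M\log(\pi e).$$

Let $q_a$ be the conditional density of $y_a$, evaluated at $y_a$, given any of the variables $\widetilde H,\xi,x,w,y'$ and $y_b$ with $b\ne a$. Then
$$\mathbb E\{1/q_a\}\le1,\qquad \mathbb E\{q_a\exp(-|\mu_a|^2-2\,\mathrm{Re}\,\mu_a^*z_a)\}=1.$$
The identity holds because the exponential factor changes the conditional law of $\mu_a+z_a$ to $\mathcal{CN}(0,1)$. Markov's inequality now controls both tails of $\log q_a$, so
$$\mathbb E|\log q_a|^k\le C_k(1+\mathbb E|\mu_a|^{2k}).\tag{7}$$

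Put $\sigma^2=\mathrm{Var}(F|\widetilde H,\xi,x,w)$. Under this conditioning, $z'$ and the $y_a$ are independent. The function $F$ depends on $y_a$ only through the logarithm of its conditional density given the rest of $\mathcal Y$. Its gradient in $z'$ has norm $2|\langle z'\rangle|$. Thus (P1) and (7) give
$$\mathbb E\sigma^2\le C\mathcal N,\qquad \mathcal N=n+\sum_a\mathbb E|\mu_a|^4.\tag{8}$$
This holds for every $B$ and every joint law of $(\widetilde H,\xi,x,w)$ independent of the noises. In particular, it holds conditionally on $\widetilde H$ or on $x$. In our setting $\mathcal N\le Cn$.

### B. Derivatives

Each derivative below is the expectation of posterior moments multiplied by at most one log-density. By (7) and the chain rule for densities, these have locally bounded moments of every order. This justifies the differentiations, up to the boundary of the semidefinite cones. The derivatives of $\hat S$ and $\hat T$ are likewise expectations of posterior moments, so these functions are locally Lipschitz.

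Let
$$c_a=\partial_a\bar\partial_a\mathbb E\{\log\ell_a|\mu\}=\mathbb E\big\{(|z_a|^2-1)\log\ell_a+|\mathbb E\{z_a|y,\mu\}|^2\,\big|\,\mu\big\}.$$
For a Hermitian matrix $Y$, which may depend on $x$, define
$$\Lambda(Y)=\mathbb E\Big\{(z^HYz-\mathrm{tr}\,Y)F+\sum_aY_{aa}c_a\Big\}.$$
The factor multiplying $F$ is centered given $(\widetilde H,\xi,x,w)$. Hence (7) and (8) imply
$$|\Lambda(Y)|\le C\big(\mathcal N\,\mathbb E\|Y\|_F^2\big)^{1/2}.\tag{9}$$

Differentiating a Gaussian average in the covariance direction $Y$ applies the operator $\sum_{a,b}Y_{ab}\partial_a\bar\partial_b$. In $\mathbb EF=-\mathbb E\int p\log p$, this operator acts on $p$ when we vary $A$. It acts on $p\log p$ when we vary $V$. Varying $t$ applies to $p\log p$ the corresponding operator in the directions $E_i$ of $H_t$. Using (6), we obtain
$$\partial_AJ[Y]=\Lambda(Y),\qquad \partial_VJ[Y]=\Lambda(Y)-\mathrm{tr}(Y\hat T),\tag{10}$$
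$$\partial_tJ=\Lambda(\tilde\eta(xx^H))-\sum_i\mathbb E|\langle z^HE_ix\rangle|^2.\tag{11}$$

### C. Proof of the Three Statements

Statement 1 follows from (10) and from Section II-A, applied to the law of $x$ given $(\widetilde H,\xi,y)$.

For statement 2, increasing $B$ is equivalent to adding an observation. Decreasing $A$ at fixed total variance is equivalent to revealing an independent Gaussian summand of $w$. Both operations decrease the error covariances of $x$ and $z$.

For statement 3, (9) and (10) show that changing $V$, $A$ and $B$ by matrices of norm $O(\varepsilon)$ changes $J$ by at most $Cn\varepsilon$. Together with (5), this proves the second estimate. It also reduces the first to
$$|\mathcal I-J(1,0,A_e,0)+J_e|\le Cnv.\tag{12}$$

Put $u=\widetilde H_ex$, so that
$$\mathcal I=I(x,u;y|\widetilde H)-I(u;y|x,\widetilde H).$$
Given $x$, the vectors $u$ and $\widetilde Hx$ are independent Gaussians with covariances $\tilde\eta_e(xx^H)$ and $\tilde\eta(xx^H)$.

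In the first term, move the conditional covariance of $u$ linearly to $A_e$. The calculation of (10) gives the derivative $-\Lambda(\tilde\eta_e(xx^H-I))$. By (9) and Lemma 3, its modulus is at most $Cnv$. The endpoint is $J(1,0,A_e,0)$.

In the second term, freeze $x$, so that $\widetilde Hx$ and $u$ play the roles of $\xi$ and $w$. Move their covariances linearly to $\tilde\eta(I)$ and $A_e$. Apply (9) and (10) for each $x$, and then use the Cauchy–Schwarz inequality and Lemma 3. The change is at most $Cnv$, and the endpoint is $J_e$. This proves (12). ∎

## Appendix C: Proof of Theorem 1

If $(S,T)$ solves (3), then $B=\eta(T)$ is a stationary point of the concave maximization in (2). Hence (4) equals $\Psi(S)\ge\mathcal I^\circ$. It remains to find a solution whose value is at most $\mathcal I^\circ$.

For $0<\tau\le1$, let $S$ minimize
$$\max_{B\succeq0}\big\{\mathcal J(S,B)-\mathrm{tr}(BS)-\tfrac\tau2\|B\|_F^2\big\}+\tau\,\mathrm{tr}\,S$$
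over $0\preceq S\preceq I$. The minimum is at most $\mathcal I^\circ+\tau M$. Let $B$ be the unique inner maximizer. Evaluate $\hat S$ and $\hat T$ at $(S,B)$, and put $\hat B=\eta(\hat T)+\tau I$.

By (5) and (10), $\nabla_S\mathcal J=\eta(\hat T)$. The first-order conditions are therefore
$$\mathrm{tr}((\hat B-B)(S'-S))\ge0,\qquad \mathrm{tr}((\hat S-S-\tau B)(B'-B))\le0,\tag{13}$$
for all $0\preceq S'\preceq I$ and $B'\succeq0$.

Taking $S'=\hat S$ and $B'=\hat B$ gives $\mathrm{tr}(B(\hat B-B))\ge0$. Thus $\|B\|_F\le\|\hat B\|_F$, which is bounded independently of $\tau$.

The likelihoods are positive, so the posterior of $x$ is equivalent to its prior and $\hat S\succ0$. By compactness, $S'=\hat S-\tau\hat B$ is admissible for all small $\tau$. With this $S'$ and $B'=\hat B$, subtracting the inequalities in (13) gives $\tau\|\hat B-B\|_F^2\le0$.

Hence $B=\hat B\succ0$, and the second condition gives $S=\hat S-\tau B$. Any limit point of $(S,\hat T)$ as $\tau\to0$ solves (3) and has value at most $\mathcal I^\circ$. ∎

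## Appendix D: Proof of Lemma 2

### A. Variance of the Log-Density

We first show that, throughout the domain of $f$,
$$\mathrm{Var}\,F\le Ce^{C\|B\|}\,n\log n.\tag{14}$$

Condition on $(\widetilde H,\xi)$, and let $\bar F(x,w)$ be the conditional mean of $F$ given also $(x,w)$. Put $\hat z=(z,z')$. Shifting $(\mu,B^{1/2}x)$ by a vector $d$ changes $\bar F$ by the conditional mean of $F\phi_d$, where
$$\phi_d=\exp(2\,\mathrm{Re}\,d^H\hat z-|d|^2)-1.$$

For shifts $d_j$, let $\Theta_{jk}=2\,\mathrm{Re}\,d_j^Hd_k$. The covariance matrix of the $\phi_{d_j}$ has entries $e^{\Theta_{jk}}-1$. Since $\Theta\succeq0$, its $k$-th Hadamard power has norm at most $\|\Theta\|(\max_j\Theta_{jj})^{k-1}$. By (P2), the squared changes of $\bar F$ therefore sum to at most
$$\sigma^2\,\|\Theta\|\exp(\max_j\Theta_{jj}).$$

Resampling a bounded symbol $x_j$ produces a shift equal to the $j$-th column of the stacked matrix $(H_t;B^{1/2})$, times a number of modulus at most $2\kappa$. For $w$ and the Gaussian symbols, we use the same bound with infinitesimal shifts. Let $\beta$ be the largest squared column norm of $H_t$. Then (P1) gives
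$$\mathrm{Var}(F|\widetilde H,\xi)\le C(1+\|H_t\|^2)\,e^{C\beta+C\|B\|}\;\mathbb E\{\sigma^2|\widetilde H,\xi\}.\tag{15}$$

We bound the three random factors as follows.

- By (P3), $1+\|H_t\|^2$ has $L^4$ norm at most $C\log n$.
- By (8), $\mathbb E\{\sigma^2|\widetilde H\}\le C(n+\sum_a|h_a|^4)$, where the $h_a$ are the rows of $H_t$. This has $L^2$ norm at most $Cn$.
- Each column $h$ of $\widetilde H$ has a covariance of trace at most $\rho$ and norm at most $v^2$. Hence $\mathbb E\exp(|h|^2/(2v^2))\le e^{\rho/v^2}$. Jensen's inequality gives $\mathbb E\exp(k\max_h|h|^2)\le M^{2kv^2}e^{2k\rho}$ when $2kv^2\le1$. For small $\varepsilon_0$, the factor $e^{C\beta}$ thus has bounded $L^4$ norm.

By Hölder's inequality, the mean of (15) is at most the right side of (14).

It remains to bound the variance of the entropy $\mathbb E\{F|\widetilde H,\xi\}$. By (6), its derivatives in $\xi_a$ and $g_i$ are the conditional means of $Fz_a^*$ and $\sqrt t\,Fz^HE_ix$. The variables $z_a^*$ and $z^HE_ix$ are centered and orthogonal, with variances at most one. By (P1) and (P2), this variance is at most $C\,\mathbb E\,\mathrm{Var}(F|\widetilde H,\xi)$. This proves (14).

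### B. Concentration of the Posterior Covariance

Fix $(t,A,B)$ with $B\preceq(\rho+1)I$, and let $\Sigma=\langle xx^H\rangle-mm^H$. Put
$$\tau=\varepsilon^9,\qquad \lambda=\varepsilon^{12},\qquad \Delta=\mathrm{tr}\,\hat S(t,A,B)-\mathrm{tr}\,\hat S(t,A,B+\lambda I).$$
We claim that
$$\mathbb E\|\tilde\eta(\Sigma-\hat S)\|_1\le C(\Delta+n\varepsilon^9).\tag{16}$$

Let $X$ be an independent Hermitian $N\times N$ matrix whose coordinates in a Frobenius-orthonormal basis are standard real Gaussians. Set
$$\Gamma=\frac{\eta(X)}{v\sqrt{\log n}},\qquad b=\lambda\tau(I+\tau\Gamma)^2.$$
We have $\mathbb E\,\eta(X)^2=\sum_i\|E_i\|_F^2E_i^HE_i\preceq\rho v^2I$. By (P3), $\|\Gamma\|$ has a Gaussian tail with constants depending only on $\rho$. For small $\varepsilon_0$, it follows that $\mathbb E_Xe^{C\|b\|}$ is bounded and $\mathbb E_X\mathrm{tr}\,b\le Cn\lambda\tau$.

Let $\iota_{\mathcal Y}$ be the function $\iota$ of the posterior law of $x$, and put $\Sigma_b=\nabla\iota_{\mathcal Y}(b)$. Then $0\preceq\Sigma_b\preceq\Sigma$. For fixed $b$, the mean of $\Sigma_b$ is $\hat S(t,A,B+b)$.

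Let $F_b$ be the negative log-density after an extra observation $b^{1/2}x+z''$ is included. Up to a constant, $\iota_{\mathcal Y}(b)=\mathbb E\{F_b-F|\mathcal Y\}$. A unitary change of variables turns the two Gaussian observations into one with matrix $B+b$, together with $M$ coordinates of pure noise. Hence (14) gives
$$\mathbb E_X\mathrm{Var}_{\mathcal Y}\,\iota_{\mathcal Y}(b)\le Cn\log n.$$

Gaussian integration by parts in $X$ gives
$$\mathbb E_X\{\iota_{\mathcal Y}(b)X\}=\frac{2\lambda\tau^2}{v\sqrt{\log n}}\,\Omega,\qquad \Omega=\tilde\eta\Big(\mathbb E_X\Big\{\Sigma_b+\frac\tau2(\Gamma\Sigma_b+\Sigma_b\Gamma)\Big\}\Big).$$
Subtract the mean over $\mathcal Y$, and apply (P2) to all coordinates of $X$ at once. This yields
$$\mathbb E\|\Omega-\mathbb E\Omega\|_F^2\le\frac{Cn(v\log n)^2}{\lambda^2\tau^4}=Cn\varepsilon^{18}.\tag{17}$$

We now compare $\Omega$ with $\tilde\eta(\Sigma)$. We suppress the arguments $t$ and $A$. Concavity and $0\preceq\hat S\preceq I$ give
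$$\begin{aligned}\lambda\,\mathrm{tr}\,\hat S(B+b)&\ge f(B+b+\lambda I)-f(B+b)\\&\ge f(B+\lambda I)-f(B)-\mathrm{tr}\,b\\&\ge\lambda\,\mathrm{tr}\,\hat S(B+\lambda I)-\mathrm{tr}\,b.\end{aligned}$$
Thus $\mathbb E\,\mathrm{tr}(\Sigma-\Sigma_b)\le\Delta+Cn\tau$. Also $\|\Gamma\Sigma_b\|_1\le\|\Gamma\|\,\mathrm{tr}\,\Sigma$. Consequently,
$$\mathbb E\|\tilde\eta(\Sigma)-\Omega\|_1\le C(\Delta+n\tau).$$
Together with (17) and $\|\cdot\|_1\le\sqrt N\|\cdot\|_F$, this proves (16).

Next, let $Z=\tilde\eta(xx^H-I)$ and
$$D=\tilde\eta(mm^H-\mathbb E\,mm^H)=\langle Z\rangle-\tilde\eta(\Sigma-\hat S).$$
The two expressions show that $-\rho I\preceq D\preceq\rho I+\langle Z\rangle$. Testing these bounds against the negative and positive parts of $D$ gives
$$\|D\|_F^2\le\rho\|D\|_1+\|D\|_F\|\langle Z\rangle\|_F.$$
Lemma 3 and (16) now imply
$$\mathbb E\|D\|_F^2\le C(\Delta+n\varepsilon^9).\tag{18}$$

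### C. The Residual

Define
$$\Sigma_{xz}=\langle xz^H\rangle-ms^H,\quad \Sigma_z=\langle zz^H\rangle-ss^H,\quad \chi=\mathbb E\|\Sigma_{xz}\|_F^2+\mathbb E\|\Sigma_z-I\|_F^2.$$
From (10), (11) and $\hat S=I-\mathbb E\,mm^H$, we obtain the identity
$$R=\Lambda(Z)-\sum_i\mathbb E\big\{|\langle z^HE_ix\rangle|^2-|s^HE_im|^2\big\}-\mathbb E\{s^HDs\}.$$

The first term has modulus at most $Cnv$, by (9) and Lemma 3.

For the second term, note that $\langle z^HE_ix\rangle-s^HE_im=\mathrm{tr}(E_i\Sigma_{xz})$. The expected squared moduli of these differences sum to at most $v^2\chi$. Also $\sum_i\mathbb E|\langle z^HE_ix\rangle|^2\le\rho N$. The second term thus has modulus at most $Cv(n+\chi)$.

For the third term, use $ss^H=\langle zz^H\rangle-\Sigma_z$ to write
$$\mathbb E\{s^HDs\}=\mathbb E\{m^H\eta(zz^H-I)m\}-\mathbb E\,\mathrm{tr}(\Sigma_zD).$$
Since $\mathbb E|m|^4\le Cn^2$, Lemma 3 bounds the first expectation by $Cnv\log n$. With (18), we conclude that
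$$|R|\le C\varepsilon^{39}(n+\chi)+C(n+\chi)^{1/2}(\Delta+n\varepsilon^9)^{1/2}.\tag{19}$$

### D. Averaging over a Monotone Family

Let $\varphi$ be an entry of $m$ or of $s$. Both $p$ and $p\varphi$ are Gaussian averages over $w$, so they satisfy the heat equation in $(A,\xi)$. Differentiate $\mathbb E|\varphi|^2=\mathbb E\int|p\varphi|^2/p$ while moving variance in the direction $I$ from $w$ to $\xi$. The terms containing second derivatives of $p$ and $p\varphi$ cancel. The derivative is therefore
$$\sum_a\mathbb E\big\{|\partial\varphi/\partial\xi_a|^2+|\partial\varphi/\partial\xi_a^*|^2\big\}.$$
By (6), $\partial m/\partial\xi=\Sigma_{xz}$ and $\partial s/\partial\xi=\Sigma_z-I$. Hence $\mathrm{tr}\,\hat T-\mathrm{tr}\,\hat S$ increases at rate at least $\chi$ under this change.

Along a monotone family, the same lower bound on the rate holds almost everywhere, by statement 2 of Lemma 1. The quantity $\mathrm{tr}\,\hat T-\mathrm{tr}\,\hat S$ is nondecreasing and lies in $[-M,N]$. Thus $\int_0^\omega\chi\,d\theta\le n$.

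For $\theta\le\omega-\lambda$, monotonicity bounds $\Delta(\theta)$ by the decrease of $\mathrm{tr}\,\hat S$ between $\theta$ and $\theta+\lambda$. For the remaining $\theta$, we use $\Delta\le M$. Hence $\int_0^\omega\Delta\,d\theta\le2M\lambda$.

Since $\omega\ge\varepsilon^3$, the averages of $\chi$ and $\Delta$ are at most $n\varepsilon^{-3}$ and $2n\varepsilon^9$. Averaging (19) and applying the Cauchy–Schwarz inequality gives the bound $Cn\varepsilon^3$. ∎

## Appendix E: Proof of Theorem 2

We have $0\le\mathcal I\le Cn$ and $0\le\mathcal I^\circ\le\Psi(I)=\mathcal J(I,0)\le Cn$. We may therefore assume $\varepsilon\le\varepsilon_0$.

### A. Monotone Paths

For $\theta\in[0,\varepsilon]$, set $A_1=(2\varepsilon-\theta)I$ and $B_1=(\varepsilon+\theta)I$. Consider the equations
$$A_t=A_1+\int_t^1\tilde\eta(\bar S_{t'})\,dt',\qquad B_t=B_1+\int_t^1\eta(T_{t'})\,dt'.$$
Here $S_t$ and $T_t$ denote $\hat S$ and $\hat T$ at $(t,A_t,B_t)$. The matrix $\bar S_t$ is either $S_t$ or a fixed matrix between $0$ and $I$.

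Start the Picard iteration from the constant path. The iterates stay in the domain of $f$ because $0\preceq\hat S,\hat T\preceq I$. They converge because $\hat S$ and $\hat T$ are locally Lipschitz.

By induction and statement 2 of Lemma 1, each iterate is a monotone family in $\theta$ at every time $t$. The same is then true of the solution. Lemma 2 gives
$$\frac1\varepsilon\int_0^\varepsilon\!\int_0^1|R(t,A_t,B_t)|\,dt\,d\theta\le Cn\varepsilon^3.\tag{20}$$
Along each path,
$$\frac d{dt}f(t,A_t,B_t)=R-\mathrm{tr}(\eta(T_t)\bar S_t).\tag{21}$$

### B. Upper Bound

Take $\bar S_t=S$ for a fixed $S$. Integrating (21) gives
$$f(1,A_1,B_1)=f(0,A_1+\tilde\eta(S),B_0)-\mathrm{tr}((B_0-B_1)S)+\int_0^1R\,dt.$$
By Lemma 1,
$$\mathcal I\le\Psi(S)+Cn\varepsilon+\int_0^1|R|\,dt.$$
Average over $\theta$ using (20), and take the infimum over $S$. This gives $\mathcal I\le\mathcal I^\circ+Cn\varepsilon$.

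### C. Lower Bound

Take $\bar S_t=S_t$, and define
$$\Delta_1=\mathrm{tr}\,\hat S(1,A_1,B_1-\varepsilon^2I)-\mathrm{tr}\,\hat S(1,A_1,B_1+\varepsilon^2I).$$
Extend the formulas for $A_1$ and $B_1$ to $\theta\in[-\varepsilon^2,\varepsilon+\varepsilon^2]$. By monotonicity, $\Delta_1$ is at most the decrease of $\mathrm{tr}\,S_1$ between $\theta-\varepsilon^2$ and $\theta+\varepsilon^2$. Its average over $[0,\varepsilon]$ is thus at most $2M\varepsilon$. By (20) and Markov's inequality, we can fix one $\theta$ such that
$$\Delta_1\le Cn\varepsilon,\qquad \int_0^1|R(t,A_t,B_t)|\,dt\le Cn\varepsilon^3.\tag{22}$$

We show that $S_t$ is almost constant along this path. Fix $t_0\in[0,1]$, a matrix $0\preceq b\preceq\varepsilon^2I$, and a sign $\varsigma=\pm1$. For $u\in[0,\varepsilon^3]$, consider the translated path
$$A_t'=A_t-\varsigma uI,\qquad B_t'=B_t+\varsigma(b+uI).$$
It lies in the domain of $f$. Primes denote quantities evaluated on it. The two paths have the same velocity, so
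$$\frac d{dt}\big[f(t,A_t',B_t')-f(t,A_t,B_t)\big]=R'-R+\mathrm{tr}\big((T_t'-T_t)\,\tilde\eta(S_t'-S_t)\big).$$
By statement 2 of Lemma 1, $T_t'-T_t$ and $S_t'-S_t$ are semidefinite with opposite signs. Since $\tilde\eta$ is positive, the last term is nonpositive.

At each time, the translated points form a monotone family of length $\varepsilon^3$, after reversing $u$ if $\varsigma=-1$. Integrate from $t_0$ to $1$, average over $u$, and apply Lemma 2 and (22). Removing the shifts by $uI$ costs at most $Cn\varepsilon^3$. We obtain
$$f(1,A_1,B_1+\varsigma b)-f(1,A_1,B_1)\le f(t_0,A_{t_0},B_{t_0}+\varsigma b)-f(t_0,A_{t_0},B_{t_0})+Cn\varepsilon^3.$$

By concavity in $B$, the difference on the right is at most $\varsigma\,\mathrm{tr}(bS_{t_0})$. The difference on the left is at least
$$\varsigma\,\mathrm{tr}\big(b\,\hat S(1,A_1,B_1+\varsigma b)\big)\ge\varsigma\,\mathrm{tr}(bS_1)-\varepsilon^2\Delta_1.$$
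Using both signs gives $|\mathrm{tr}(b(S_1-S_{t_0}))|\le Cn\varepsilon^3$. Now take $b$ to be $\varepsilon^2$ times the positive or the negative spectral projection of $S_1-S_{t_0}$. It follows that
$$\|S_t-S_0\|_1\le Cn\varepsilon\qquad(0\le t\le1).\tag{23}$$

Integrating (21) and using (22), (23) and Lemma 1, we find
$$\mathcal I\ge f(0,A_0,B_0)-\mathrm{tr}(B_0S_0)-Cn\varepsilon.$$
Since $S_0=\nabla_Bf(0,A_0,B_0)$, concavity gives
$$f(0,A_0,B_0)-\mathrm{tr}(B_0S_0)=\sup_{B\succeq0}\{f(0,A_0,B)-\mathrm{tr}(BS_0)\}.$$
Finally, (23) implies $\|A_0-\tilde\eta(S_0)\|_1\le Cn\varepsilon$. By statements 1 and 3 of Lemma 1, the supremum is at least $\Psi(S_0)-Cn\varepsilon$. Hence $\mathcal I\ge\mathcal I^\circ-Cn\varepsilon$. ∎

## References

[1] A.-A. Lu, X. Q. Gao, and C. Xiao, "Free deterministic equivalents for the analysis of MIMO multiple access channel," *IEEE Trans. Inf. Theory*, 2016, arXiv:1605.07098.

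[2] W. Weichselberger, M. Herdin, H. Özcelik, and E. Bonek, "A stochastic MIMO channel model with joint correlation of both link ends," *IEEE Trans. Wireless Commun.*, 2006.

[3] R. Speicher and C. Vargas, "Free deterministic equivalents, rectangular random matrix models, and operator-valued free probability theory," *Random Matrices Theory Appl.*, 2012.

[4] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, 2023.

[5] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, 2002.

[6] M. A. Girnyk, M. Vehkaperä, and L. K. Rasmussen, "Large-system analysis of correlated MIMO multiple access channels with arbitrary signaling in the presence of interference," arXiv:1305.4755.

[7] Y. Wu, C.-K. Wen, C. Xiao, X. Gao, and R. Schober, "Linear MIMO precoding in jointly-correlated fading multiple access channels with finite alphabet signaling," arXiv:1401.5401.

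[8] Y. Wu, C.-K. Wen, D. W. K. Ng, R. Schober, and A. Lozano, "Low-complexity MIMO precoding for finite-alphabet signals," arXiv:1606.03380.

[9] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524.

[10] J. Barbier, N. Macris, M. Dia, and F. Krzakala, "Mutual information and optimality of approximate message-passing in random linear estimation," arXiv:1701.05823.

[11] J. Barbier and N. Macris, "The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Related Fields*, 2019.

[12] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019, arXiv:1708.03395.

[13] J. Barbier, N. Macris, A. Maillard, and F. Krzakala, "The mutual information in random linear estimation beyond i.i.d. matrices," arXiv:1802.08963.

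[14] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: asymptotics at high temperature," *IEEE Trans. Inf. Theory*, 2024.

[15] J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. H. Lebesgue*, 2021.

[16] H.-B. Chen, J.-C. Mourrat, and J. Xia, "Statistical inference of finite-rank tensors," *Ann. H. Lebesgue*, 2022.

[17] G. Reeves, "Information-theoretic limits for the matrix tensor product," *IEEE J. Sel. Areas Inf. Theory*, 2020.

[18] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[19] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009.

[20] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," in *Proc. IEEE ISIT*, 2018.

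[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[22] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[23] U. Haagerup and G. Pisier, "Bounded linear operators between C\*-algebras," *Duke Math. J.*, 1993.
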